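# Among Semialgebraic Decision Rules, Only Partitioning Experts Have Near-√T Regret in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning against a fixed semialgebraic class of decision rules when the learner carries only $\mathrm{polylog}(T)$ bits between rounds. Points are drawn i.i.d. from an unknown bounded density on a hypercube, losses are chosen by an oblivious adversary, and feedback is full. We bound the regret exponent in terms of the number $k$ of degrees of freedom of a *single piece* of the decision boundary, however many parameters the rule has. If $k\le1$, every boundary lies on axis-parallel cuts after a fixed change of features, as in the stochastically partitioning experts model, and $\tilde O(\sqrt T)$ regret is achievable. If $k\ge2$, every such learner has regret $\tilde\Omega(T^{2/3})$, and we achieve $O(T^{k/(k+1)+\delta})$ for every $\delta>0$. The exponent $k/(k+1)$ is optimal when $k=2$, and for every $k\ge 2$ when the boundaries are piecewise linear. In particular, it equals $d/(d+1)$ for fully connected ReLU classifiers of any fixed size on $d\ge2$ inputs. For curved boundaries with $k\ge3$, our bounds need not meet.

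## 1 INTRODUCTION

In online classification with random inputs, a learner observes a point $X_t$, chooses an action, and then sees the loss of every action. It competes with the best rule in a class $\mathcal H$. For the usual finitely parametrized classes and inputs of bounded density, Hedge [Freund and Schapire, 1997] run on a fine cover of $\mathcal H$ has $O(\sqrt{T\log T})$ regret. The geometry of the class affects only the constant.

Datta et al. [2025] studied *stochastically partitioning experts*, which model the tuning of thresholds on $d$ scores. Each point cuts a hypercube by $d$ axis-parallel hyperplanes, and the resulting cells are the experts. Their algorithm Hedge-G keeps a weight for each of the $(t+1)^d$ cells. One of their applications runs on small edge devices, which raises two questions. Can thresholds be learned at the rate $\sqrt T$ while storing almost nothing? And which richer rules can be learned in this way?

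We answer both questions for semialgebraic classes, that is, classes described by finitely many polynomial inequalities in the input and the parameters. Any fixed number of thresholds on fixed scores can be learned at nearly the rate $\sqrt T$ in polylogarithmic memory. Conversely, every semialgebraic class with this property has all its decision boundaries on such thresholds. The axis-parallel model is therefore, up to a change of features, the most general one with this property.

### 1.1 MOTIVATING APPLICATIONS

**Hierarchical inference:** A device accepts a local prediction or offloads the input, depending on confidence scores [Al-Atat et al., 2024]. One threshold per class gives $k=1$. So does any fixed Boolean combination of thresholds on fixed semialgebraic scores.

**Learned detectors:** An out-of-distribution detector may threshold $\lambda x_1+(1-\lambda)x_2$ and learn $\lambda$ as well as the threshold. This rule has only two parameters, but $k=2$. In small memory its regret grows polynomially faster than that of a rule with a hundred separate thresholds.

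### 1.2 OUR CONTRIBUTIONS

The following results hold for a fixed semialgebraic class, i.i.d. inputs of bounded density, an oblivious adversary and full feedback. Only memory carried between rounds is charged. Constants and powers of $\log T$ depend on the class.

- **A dichotomy.** Regret $\tilde O(\sqrt T)$ is achievable in polylogarithmic memory if and only if $k\le1$, and this holds if and only if the class is a partitioning class (Section 3). For every other class, a learner with $S$ bits has regret $\tilde\Omega(T^{2/3}/\sqrt S)$.

- **An exponent that does not count parameters.** For $k\ge2$ and any $\delta>0$, polylogarithmic memory suffices for regret $O(T^{k/(k+1)+\delta})$.

- **Exact exponents.** For $k\ge 2$, the exponent $k/(k+1)$ is optimal if $k=2$ or the boundaries are piecewise linear.

| Class of fixed size on $d\ge2$ inputs | $k$ | Optimal regret exponent in polylogarithmic memory |
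|---|---|---|
| Axis-parallel decision trees | $1$ | $1/2$ |
| Unions of discs of a fixed radius ($d=2$) | $2$ | $2/3$ |
| Trees with linear splits on at most $j$ features | $j$ | $j/(j+1)$ |
| Polytopes, fully connected ReLU classifiers | $d$ | $d/(d+1)$ |

## 2 RELATED WORK

Datta et al. [2025] build on the branching experts of Gofer et al. [2013]. They allow an arbitrary loss on every cell. We consider losses that depend on an expert through its current action, as in their two applications. Learning with random inputs and adversarial labels goes back to Lazaric and Munos [2009], and Wu and Szpankowski [2026] recently obtained tight sequential covers for VC classes in this model. None of these works restricts memory.

For $n$ unstructured experts and $S$ bits, Srinivas et al. [2022] proved the lower bound $\Omega(\sqrt{nT/S})$. Following Peng and Zhang [2023], Peng and Rubinstein [2023] matched it up to logarithms and asked what structure on the experts can achieve. Braverman et al. [2026] treat sliding windows. Applied to a cover of $\mathcal H$, these algorithms give an exponent that tends to one as the number of parameters grows.

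We take from this line the idea of sampling experts into a small pool and evicting them. Our algorithm also uses specialists [Freund et al., 1997], the multiplicative update of Cesa-Bianchi et al. [2007], and a layering in the spirit of agnostic boosting [Kalai and Kanade, 2009]. Its eviction rule resembles pick-and-drop sampling [Braverman and Ostrovsky, 2013]. Our tilings adapt multilevel partition trees [Matoušek, 1993] and polynomial partitioning [Guth, 2015, Agarwal et al., 2021].

Raz [2016] and Garg et al. [2018] proved memory lower bounds by stopping a computation once it knows too much, and we also use such a truncation. The optimal dependence of memory on the noise level for parities was recently established in arXiv:2612.49123. Closest to our Lemma 6.3 is the theorem of Dagan and Shamir [2018]. It gives a sharp sample bound for detecting one of $n$ correlations when the correlation is polynomially small in $n$. We need a sharp bound when it is only polylogarithmically small. Our curvature condition is a version of the rotational curvature of Phong and Stein [1986].

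## 3 SEMIALGEBRAIC EXPERTS SETTING

Let $\mathbb B=(0,1)^d$ and let $A$ be a finite set of actions. A class $\mathcal H=\{h_\theta:\mathbb B\to A\}_{\theta\in\Theta}$ is *semialgebraic* if $\Theta$ and all the sets $\{(x,\theta):h_\theta(x)=a\}$ are semialgebraic.

The points $X_1,\dots,X_T$ are i.i.d. with an unknown density bounded by a known constant $\sigma\ge1$. The adversary may see all the points, but not the learner's coins, and fixes losses $\boldsymbol l_t\in[0,1]^A$. In round $t$ the learner sees $X_t$, chooses a distribution $\boldsymbol p_t$ on $A$, and then sees $\boldsymbol l_t$. Its expected regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\langle \boldsymbol p_t,\boldsymbol l_t\rangle-\min_\theta\sum_{t=1}^T l_t(h_\theta(X_t))\Big].$$

An *$S$-bit learner* carries a state in $\{0,1\}^S$ between rounds. Its program may depend on $\mathcal H$, $\sigma$ and $T$, and computation within a round is unrestricted. We write $L=\lceil\log_2T\rceil$ and assume that $T$ is large. Implied constants may depend on $\mathcal H$, $\sigma$ and $\delta$.

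We use standard semialgebraic geometry [Basu et al., 2006, Bochnak et al., 1998]: quantifier elimination, decomposition into smooth cells, and semialgebraic choice. We also use that a set in $\mathbb R^d$ described by $n$ polynomials of bounded degree has $O(n^d)$ connected components. "Null" refers to Lebesgue measure, which we denote by $\mathrm{vol}$.

**Walls.** Let $f$ be an irreducible real polynomial whose coefficient vector has unit length. We call $f$ a *wall* of $\theta$ if there are an action $a$ and a ball $U\subseteq\mathbb B$ such that

- the center of $U$ is a zero of $f$ at which $\nabla f\ne0$, and
- the sets $\{h_\theta=a\}$ and $\{f<0\}$ agree on $U$ up to a null set.

Write $Z(f)=\{x\in\mathbb B:f(x)=0\}$. A set *avoids* $f$ if it is disjoint from $Z(f)$. Let $\mathcal F$ be the set of all walls of all parameters.

**Lemma 3.1.** *The set $\mathcal F$ is semialgebraic. There is a constant $D$ such that every $\theta$ has a nonzero polynomial $F_\theta$ of degree at most $D$ with two properties. Every wall of $\theta$ divides $F_\theta$. On every connected subset of $\mathbb B$ that avoids the walls of $\theta$, the rule $h_\theta$ is constant outside $Z(F_\theta)$.*

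The proof is given in Appendix A. The *wall dimension* of $\mathcal H$ is $k=\dim\mathcal F$, with $k=0$ if there are no walls.

**Partitioning classes.** We call $\mathcal H$ a *partitioning class* if there are a null semialgebraic set $N$ and semialgebraic scores $s_1,\dots,s_m:\mathbb B\to\mathbb R$, with null level sets, such that every wall $f$ satisfies
$$Z(f)\subseteq N\cup\{s_1=c_1\}\cup\dots\cup\{s_m=c_m\}\quad\text{for some }c\in\mathbb R^m. \tag{1}$$
In score space, (1) places each wall on the $m$ axis-parallel hyperplanes through one point. These are the cuts of Datta et al. [2025].

**Theorem 3.2.** *In the setting above, let $\mathcal H$ be semialgebraic with wall dimension $k$.*

*(i) If $k\le1$, then $\mathcal H$ is a partitioning class. Every partitioning class has an $L^{O(1)}$-bit learner with $R_T\le L^{O(1)}\sqrt T$.*

*(ii) If $k\ge2$, then for every $\delta>0$ there is an $L^{O(1)}$-bit learner with $R_T=O(T^{k/(k+1)+\delta})$.*

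*(iii) Let $k\ge2$. Put $r=k$ if all walls are affine, and $r=2$ otherwise. For every $S$-bit learner there is an i.i.d. law of the pairs $(X_t,\boldsymbol l_t)$, with $X_t$ uniform, under which*
$$R_T=\Omega\Big(\frac{T^{r/(r+1)}}{L^3\sqrt{S+L}}\Big).$$

**Corollary 3.2.1.** *For a semialgebraic class, the following are equivalent: $k\le1$; the class is a partitioning class; some $L^{O(1)}$-bit learner guarantees $R_T\le L^{O(1)}\sqrt T$. For every other semialgebraic class, this regret requires $\tilde\Omega(T^{1/3})$ bits.*

*Proof.* Part (i) gives the first two implications. Part (iii) closes the cycle and gives the memory bound. □

Sections 4 and 5 prove (i) and (ii). Section 6 proves (iii).

*Remark 1:* A ReLU classifier is locally constant outside finitely many hyperplanes, so its walls are affine and $k\le d$. A fully connected network with biases represents every halfspace of $\mathbb B$, so $k=d$. The other rows of the table are obtained similarly. The lower bound $\Omega(\sqrt T)$ for $k=1$ is the classical one for two experts.

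## 4 THE LADDER ALGORITHM: REGRET ANALYSIS

A *specialist* $c=(Q,a)$ recommends action $a$ on a set $Q\subseteq\mathbb B$. It is *active* in round $t$ if $X_t\in Q$. Fix a finite dictionary $\mathcal D$ of specialists, a distribution $\pi$ on $\mathcal D$, and a number $K\in[1,T]$.

In this section the points and losses are arbitrary fixed sequences. We call the points *regular* if, whenever a specialist $c$ is active in $n\ge L^2$ rounds of a time interval $J$,
$$n\le K\pi(c)|J|. \tag{2}$$

Ladder is a stack of independent layers. Each layer receives the distribution chosen by the layer below and tries to improve it. The lowest layer receives a fixed action.

A layer keeps a pool of *candidates*, which are copies of specialists. Each candidate has a stake $\alpha$ and a count of *hits*. Its *rung* is $\lfloor\log_2(1+\text{hits})\rfloor$. We write $\boldsymbol e_a$ for the point mass on $a$.

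> **Algorithm 1** One layer of Ladder
>
> **Initialize:** Draw $j$ uniformly from $\{1,\dots,L\}$, set $\eta=2^{-j}$, and start with an empty pool.
>
> **For each round** $t=1,\dots,T$:
>
> 1. Receive $X_t$ and the input distribution $\boldsymbol p_t$.
> 2. Output $\boldsymbol p_t'=\boldsymbol p_t+\frac1{L+1}\sum\alpha_c(\boldsymbol e_a-\boldsymbol p_t)$, summing over the active candidates $c=(Q,a)$.
> 3. Observe $\boldsymbol l_t$. The gain of $c=(Q,a)$ is $z_t(c)=\mathbb 1\{X_t\in Q\}(\langle \boldsymbol p_t,\boldsymbol l_t\rangle-l_t(a))$.
> 4. Replace each stake by $\max\{\alpha_c(1+\eta z_t(c)),1/T\}$, rounded up to a multiple of $T^{-3}$. If it is now at least $1/2$, record a hit for $c$ and reset it to $1/T$.
> 5. With probability $\beta=\eta\sqrt{K/T}$, add a candidate drawn from $\pi$, with stake $1/T$ and no hits.
> 6. Evict every candidate for which some younger candidate has an equal or higher rung.

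The surviving candidates have distinct rungs in $\{0,\dots,L\}$, so $\boldsymbol p'_t$ is a distribution. Gains are measured against the input of the layer. Consequently, no candidate is ever affected by an older one.

**Lemma 4.1.** *Fix the input distributions, and let $G=\sum_t\langle\boldsymbol p_t-\boldsymbol p'_t,\boldsymbol l_t\rangle$. Then $G\ge-2$. If the points are regular and some specialist $c^*$ has total gain $\Gamma=\sum_tz_t(c^*)\ge320L^2\sqrt{KT}$, then*
$$\mathbb E[G]\ge\frac{\Gamma}{2560L^5}-2.$$

*Proof.* **Hits give profit.** The multiplicative update changes a stake by $\eta\alpha_cz_t(c)$. Taking the maximum and rounding add at most $2\eta/T$. Each hit removes at least $1/4$, and a stake never falls below its initial value. We sum these changes over all candidates, whose lifetimes total at most $(L+1)T$. If $H$ is the total number of hits, this gives
$$G\ge\frac{H}{4\eta(L+1)}-2. \tag{3}$$

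**Choosing a scale.** For each $j\ge0$, split the active rounds of $c^*$ into consecutive blocks of $4^j$ rounds, the last possibly incomplete. Call a block *profitable* if its gain exceeds $L2^j$, and put
$$\Phi_j=\sum_{\text{blocks}}(\text{gain}-L2^j)_+ .$$
We have $\Phi_0=0$. For the least $j^*$ with $4^{j^*}\ge T$, we have $\Phi_{j^*}\ge\Gamma-2L\sqrt T\ge\Gamma/2$.

A block at scale $j$ consists of at most four blocks at scale $j-1$. Its contribution to $\Phi_j-\Phi_{j-1}$ is therefore at most $L2^j$ if it is profitable, and at most zero otherwise. Hence some $j\in\{1,\dots,j^*\}$ has at least $2^{-j}\Gamma/(2L^2)$ profitable blocks.

The layer draws this $j$ with probability $1/L$, and we condition on that event. Since $\eta\ge1/(2\sqrt T)$, the number $n$ of complete profitable blocks satisfies
$$n\ge\frac{\eta\Gamma}{4L^2}\ge80\eta\sqrt{KT}\ge40. \tag{4}$$

Let $J_1<\dots<J_n$ be the time intervals that these blocks span. Profitability forces $4^j\ge L^2$, so (2) gives
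$$\beta\pi(c^*)|J_i|\ge\frac1{\eta\sqrt{KT}}. \tag{5}$$
Also, $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, so
$$\prod_{t\in J_i}(1+\eta z_t(c^*))\ge e^{L-1}\ge T/2.$$
Thus a copy of $c^*$ that is in the pool throughout $J_i$ scores a hit there.

**Survival.** For $i\le n/2$ and $b\ge0$, let $W_{i,b}$ be the interval from the start of $J_i$ to the end of $J_{\min\{n,\,i+2^{b+1}-1\}}$. We regard a birth as an entry into rung $0$. Call a round $t\in J_i$ *clear* if, for every $b$, no candidate born after $t$ enters rung $b$ during $W_{i,b}$.

Suppose a copy of $c^*$ born at $t\in J_i$ is evicted on rung $b$ before the end of $J_n$. It has fewer than $2^{b+1}-1$ hits, so the eviction occurs within $W_{i,b}$. The younger candidate responsible has entered rung $b$ by then, so $t$ is not clear. A copy born in a clear round therefore survives to score at least $n/2$ hits.

**Many rounds are clear.** Let $N_b$ be the number of candidates that ever enter rung $b$. For $b\ge1$ we have $N_b\le2H/2^b$. A given time lies in $W_{i,b}$ for at most $2^{b+1}$ indices $i$. So at most $2N_0+4LH$ of the intervals $J_i$ with $i\le n/2$ contain a round that is not clear.

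Suppose $N_0\le n/20$ and $H\le n/(40L)$. Then at least $n/4$ of these intervals are entirely clear. By (4) and (5), there are at least $20/(\beta\pi(c^*))$ clear rounds. No copy of $c^*$ is born in any of them, since $H<n/2$.

Now reveal the coins of line 5 in reverse time order. Whether a round is clear is known before its own coins are revealed, and those coins create a copy of $c^*$ with probability $\beta\pi(c^*)$. The event just described therefore has probability at most $e^{-20}$.

By (4) and Markov's inequality, $\mathbb P(N_0>n/20)\le1/4$. Hence $H\ge\eta\Gamma/(160L^3)$ with conditional probability at least $1/2$. Substituting in (3) and removing the conditioning proves the lemma. □

**Theorem 4.2.** *For $M\ge1$, Ladder with $\lceil5120ML^6\rceil$ layers uses $O(ML^7(L+\log|\mathcal D|))$ bits. Suppose the points are regular. Let $h$ be a rule for which there are at most $M$ specialists with disjoint sets such that, in all but $E$ rounds, one of them is active and recommends $h(X_t)$. Then the expected regret against $h$ is*
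$$O\big(E+ML^2\sqrt{KT}+ML^5\big).$$

*Proof.* Each layer stores $j$ and at most $L+1$ candidates, which gives the memory bound.

Let $\Delta_i$ be the regret against $h$ of the output of layer $i$. Put $\Delta^*=2E+640ML^2\sqrt{KT}$ and $\rho=1/(5120ML^5)$. Measured against layer $i$, the gains of the specialists for $h$ sum to at least $\Delta_i-E$. If $\Delta_i\ge\Delta^*$, one of them has gain at least $\Delta_i/(2M)$.

Condition on the coins of the first $i$ layers and apply Lemma 4.1. Whether or not $\Delta_i\ge\Delta^*$, we obtain
$$\mathbb E[\Delta_{i+1}\mid\text{layers }1,\dots,i]\le\Delta_i+2-\rho(\Delta_i-\Delta^*).$$
Since $\Delta_0\le T$, after $\lceil L/\rho\rceil$ layers the expected regret is at most $\Delta^*+2/\rho+1$. □

## 5 TILING A SEMIALGEBRAIC CLASS

An *$(M,W,\epsilon)$-tiling* of $\mathcal H$ is a family of $T^{O(1)}$ measurable sets, called tiles, of total volume at most $W$, with the following property. For every $\theta$, the cube $\mathbb B$ minus a fixed null set is a disjoint union of at most $M$ tiles, each of which either

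- has volume at most $\epsilon$, or
- is connected and avoids the walls of $\theta$.

**Lemma 5.1.** *If $\mathcal H$ has an $(M,W,\epsilon)$-tiling with $2e\sigma|A|W\le T$, then there is an $O(ML^8)$-bit learner with*
$$R_T=O\big(M(\epsilon T+L^2\sqrt{WT}+L^5)\big).$$

*Proof.* Let $\mathcal D$ consist of all pairs of a tile and an action. Take $\pi$ proportional to volume and $K=2e\sigma|A|W$.

Fix a tile $Q$ and an interval $J$, and let $n=\lceil\max\{L^2,2e\sigma\,\mathrm{vol}(Q)|J|\}\rceil$. The probability that at least $n$ rounds of $J$ have their point in $Q$ is at most
$$\binom{|J|}{n}(\sigma\,\mathrm{vol}(Q))^n\le2^{-L^2}.$$
With probability at least $1-1/T$, this happens for no pair $(Q,J)$. The points are then regular, and each tile of volume at most $\epsilon$ contains $O(\epsilon T+L^2)$ points.

Almost surely, no nonzero polynomial of degree at most $D$ vanishes at $\binom{d+D}{d}$ of the points. By Lemma 3.1, Theorem 4.2 then applies to every $h_\theta$ with $E=O(M(\epsilon T+L^2))$. We apply it to the best rule, which does not depend on the learner's coins. □

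### 5.1 PARTITIONING CLASSES

*Proof of Theorem 3.2(i).* Let $k\le1$. Then $\mathcal F$ has a semialgebraic parametrization $c\mapsto f_c$ by a subset of $\mathbb R$. The set $\{(x,c):x\in Z(f_c)\}\subseteq\mathbb R^{d+1}$ has dimension at most $d$, so some nonzero polynomial vanishes on it. Write this polynomial as $G_0(c)G_1(x,c)$, where $G_1(\cdot,c)\not\equiv0$ for every real $c$.

Let $N$ consist of the points $x$ with $G_1(x,\cdot)\equiv0$, together with the finitely many sets $Z(f_c)$ with $G_0(c)=0$. For $1\le i\le m=1+\deg G_1$, let $s_i(x)$ be the $i$-th smallest real root of $G_1(x,\cdot)$ when this is defined, and $x_1$ otherwise. The set $N$ and the level sets of the scores are null. If $x\in Z(f_c)\setminus N$, then $s_i(x)=c$ for some $i$. This proves (1).

Now let $\mathcal H$ be any partitioning class. Divide the range of each score into $2^L$ intervals, called bins, whose preimages have equal volume. A *dyadic box* is a product of $m$ dyadic ranges of bins. As tiles we take the connected components of the sets
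$$\{x\in\mathbb B\setminus N:(s_1(x),\dots,s_m(x))\in R\},\qquad R\text{ a dyadic box}.$$
Each box gives $O(1)$ tiles. The boxes of any one shape partition score space, so the total volume is at most $(L+1)^m$.

The walls of $\theta$ have at most $D$ distinct zero sets. By (1), they place at most $D$ thresholds on each score. Split each axis into the bins containing thresholds and $O(L)$ dyadic ranges containing none. The tiles of a product of these ranges have volume at most $2^{-L}$ if some factor is a threshold bin. Otherwise they avoid the walls.

We thus have an $(O(L^m),(L+1)^m,1/T)$-tiling, and Lemma 5.1 completes the proof. □

### 5.2 GENERAL CLASSES

The next lemma confines one unknown wall to a zone of small measure. It is proved in Appendix B.

**Lemma 5.2.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For every absolutely continuous probability measure $\nu$ on $\mathbb B$, there are at most $C$ semialgebraic sets $Z_i$, of description complexity at most $C$, and numbers $w_i\in[1/C,1/2]$ such that*
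$$\nu(Z_i)\le w_i,\qquad\sum_iw_i^{k+\delta}\le\tfrac12,$$
*and every wall $f\in\mathcal F$ has $Z(f)\subseteq Z_i$ for some $i$.*

Locating all $D$ walls at once would multiply $k$ by $D$. We instead locate one wall at a time, so that all the walls share one budget for shrinking the volume.

*Proof of Theorem 3.2(ii).* Assume $\delta<1$ and let $\epsilon=T^{-1/(k+1)}$. We build a tree whose nodes are triples $(R,j,w)$ with $\mathrm{vol}(R)\le w$. The root is $(\mathbb B,0,1)$. A node is a leaf if $j=D$ or $w\le\epsilon$.

At any other node, apply Lemma 5.2 to the uniform measure on $R$ (or on $\mathbb B$, if $R$ is null). For each $i$, create the two children
$$(R\cap Z_i,\ j,\ ww_i)\qquad\text{and}\qquad(R\setminus Z_i,\ j+1,\ w).$$
A path has at most $L$ steps of the first kind and $D$ of the second. So each leaf region has $O(L^d)$ connected components. These components are the tiles.

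To bound their total volume, give each node the value $w^{k+\delta}(2C)^{-j}$. The children of each kind have total value at most half that of their parent. Hence
$$\sum_{\text{leaves}}w^{k+\delta}\le(2C)^D.$$
Every leaf has $w\ge\epsilon/C$. It follows that there are $T^{O(1)}$ leaves, and that
$$\sum_{\text{leaves}}w=O(\epsilon^{1-k-\delta}).$$

Given $\theta$, choose $f_1,\dots,f_D\in\mathcal F$ whose zero sets include those of all walls of $\theta$. At a node $(R,j,w)$, pick $i$ with $Z(f_{j+1})\subseteq Z_i$ and follow both corresponding children. The resulting binary tree has $O(L^D)$ leaves, whose regions partition $\mathbb B$. Those with $j=D$ avoid every wall of $\theta$, and the others have volume at most $\epsilon$.

This is an $(O(L^{D+d}),O(\epsilon^{1-k-\delta}),\epsilon)$-tiling. Lemma 5.1 gives
$$R_T\le L^{O(1)}\big(\epsilon T+\sqrt{\epsilon^{1-k-\delta}\,T}\big)=O(T^{k/(k+1)+\delta}).\qquad\square$$

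*Remark 2:* The upper bounds use independence only through the fact that each $X_t$ has density at most $\sigma$ given the earlier points. They hold for all processes with this property that are independent of the learner's coins.

## 6 TILTING WALLS: THE LOWER BOUND

We first show that when $k\ge2$, some wall can be both shifted and tilted. Thin layers around its possible positions are then nearly orthogonal, and a small learner cannot tell which of them carries a signal.

A *patch of rank $r$* consists of an action $a$, a ball $U\subseteq\mathbb B$ with center $x_0$, and a smooth function $g(x,v)$, for $x\in U$ and $v$ near $0\in\mathbb R^{r-1}$, such that:

- $g(x_0,0)=0$, and the vectors $\nabla_xg,\nabla_x\partial_{v_1}g,\dots,\nabla_x\partial_{v_{r-1}}g$ are linearly independent at $(x_0,0)$.
- For all $(v,b)$ near $0\in\mathbb R^r$, there is a parameter $\theta$ such that $\{h_\theta=a\}$ agrees with $\{g(\cdot,v)<b\}$ on $U$ up to a null set.

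**Lemma 6.1.** *If $k\ge2$, then $\mathcal H$ has a patch of rank $2$. If all walls are also affine, it has a patch of rank $k$.*

*Proof.* Let $r=2$ or $r=k$, respectively. The set $\mathcal F$ contains a smoothly embedded semialgebraic family $f_u$ of constant degree, with $u$ in an open subset of $\mathbb R^r$.

Choose the parameter, action and ball that make $f_u$ a wall as semialgebraic functions of $u$. On a smaller open set they are continuous. So there are $u_0$, an action $a$ and a fixed ball $U$ such that, for every $u$ near $u_0$, some set $\{h_\theta=a\}$ agrees with $\{f_u<0\}$ almost everywhere on $U$. We may assume that $f=f_{u_0}$ vanishes at the center of $U$ and has nonzero gradient on $U$.

Let $Z=Z(f)\cap U$ and $f_i=\partial_{u_i}f_u|_{u_0}$. The family is embedded in the unit sphere, so $f,f_1,\dots,f_r$ are linearly independent. A polynomial of degree at most $\deg f$ that vanishes on a nonempty open piece of $Z$ is a scalar multiple of $f$ (see Appendix A). Hence no nontrivial combination of $f_1,\dots,f_r$ vanishes on such a piece.

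We claim that at some $x_0\in Z$ with $f_r(x_0)\ne0$, the ratios $f_i/f_r$, $i<r$, have independent gradients along $Z$. For $r=2$ this holds because $f_1/f_2$ is not locally constant on $Z$.

For affine walls, take any $x_0\in Z$ with $f_r(x_0)\ne0$. A dependence with coefficients $c_i$ would give a constant $\kappa$ such that the affine function $\sum_{i<r}c_if_i-\kappa f_r$ vanishes at $x_0$ and has zero gradient along $Z$. This function would vanish on $Z$, which is impossible.

Write $u=u_0+(v,b)$, choosing the sign of $b$ so that $f_r(x_0)<0$. By the implicit function theorem, near $(x_0,u_0)$ the inequality $f_u(x)<0$ reads $g(x,v)<b$ for a smooth $g$. At $(x_0,0)$ the vector $\nabla_xg=-\nabla f/f_r$ is nonzero and normal to $Z$. On $Z$ we have $\partial_{v_i}g(\cdot,0)=-f_i/f_r$. The claim now gives the required independence. □

Norms and inner products below are taken with respect to the uniform measure on $\mathbb B$.

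**Lemma 6.2.** *Suppose $\mathcal H$ has a patch of rank $r$ with action $a$. For every large integer $q$, there are $n=\Theta(q^r)$ functions $\varphi_i:\mathbb B\to[-1,1]$ and parameters $\theta_i$ such that*
$$\|\varphi_i\|_1=O(1/q),\qquad\langle\mathbb 1\{h_{\theta_i}=a\},\varphi_i\rangle=\Omega(1/q),$$
*and, with $\lambda=O(1/q)$,*
$$\Big\|\sum_ic_i\varphi_i\Big\|_2^2\le\lambda\sum_ic_i^2\quad\text{for all }c\in\mathbb R^n. \tag{6}$$

**Lemma 6.3.** *Let $n\le T$ functions $\varphi_i:\mathbb B\to[-1,1]$ satisfy (6), and let $\gamma=L^{-3}(S+L)^{-1/2}$. Under $\mathbb P_i$, let the pairs $(X_t,Y_t)$ be i.i.d., with $X_t$ uniform, $Y_t\in\{-1,1\}$ and $\mathbb E_i[Y_t\mid X_t]=\gamma\varphi_i(X_t)$. If an $S$-bit learner outputs $u_t\in[0,1]$ after seeing $X_t$ and before seeing $Y_t$, then*
$$\frac1n\sum_{i=1}^n\mathbb E_i\sum_{t=1}^TY_tu_t\le\gamma T\Big[e\sqrt{\frac\lambda n}+O\Big(\frac{\lambda T}{nL}+\frac1T\Big)\max_i\|\varphi_i\|_1\Big].$$

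These two lemmas are proved in Appendices C and D.

*Proof of Theorem 3.2(iii).* Take the patch from Lemma 6.1 and apply Lemma 6.2 with $q=\lceil T^{1/(r+1)}\rceil$. Then $n\le T$ and $\lambda T/n=O(1)$.

Under $\mathbb P_i$, give action $a$ the loss $(1-Y_t)/2$ and every other action the loss $(1+Y_t)/2$. With $u_t=p_t(a)$, the regret against $\theta_i$ is
$$\sum_tY_t\big(\mathbb 1\{h_{\theta_i}(X_t)=a\}-u_t\big).$$
By Lemmas 6.2 and 6.3, its expectation, averaged over $i$, is at least
$$\gamma T\Big[\Omega\Big(\frac1q\Big)-O\big(q^{-(r+1)/2}\big)-O\Big(\frac1{qL}\Big)\Big].$$
Since $r\ge2$, this is $\Omega(\gamma T/q)$. Some $i$ attains at least the average. □

*Remark 3:* Lemmas 6.2 and 6.3 do not use semialgebraicity. The lower bound holds for any class with a patch of rank $r\ge2$.

## 7 CONCLUDING REMARKS

For bounded densities, oblivious losses and full feedback, we determined which semialgebraic classes keep near-$\sqrt T$ regret in polylogarithmic memory. No such class has an optimal exponent strictly between $1/2$ and $2/3$. For piecewise linear classes with $k\ge1$, the exponent is $k/(k+1)$.

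Three questions remain. *(i)* We have not determined the exponent for all curved classes with $k\ge3$. For discs of arbitrary radius in the plane, our bounds place it between $2/3$ and $3/4$. *(ii)* We do not know whether the factor $T^\delta$ can always be replaced by logarithms. *(iii)* Ladder uses the losses of all actions, whereas a hierarchical inference device may learn the label only when it offloads.

## A PROOF OF LEMMA 3.1

The common zeros of two coprime polynomials form a set of dimension at most $d-2$. Consequently, if $f$ is irreducible and a polynomial vanishes on $Z(f)$ near a nonsingular zero, then $f$ divides that polynomial.

Fix a description of $\mathcal H$ by polynomials in $(x,\theta)$. Let $F_\theta$ be the product of those that do not vanish identically in $x$ at $\theta$. Its degree is bounded by a constant $D$, and $h_\theta$ is locally constant outside $Z(F_\theta)$.

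If $f$ is a wall of $\theta$, then $h_\theta$ is not locally constant at any zero of $f$ near the center of the witnessing ball. So $F_\theta$ vanishes at these zeros, and $f$ divides $F_\theta$.

Walls therefore have degree at most $D$. Irreducibility in bounded degree is a first-order condition, and a semialgebraic set is null exactly when its interior is empty. Quantifier elimination shows that $\mathcal F$ is semialgebraic.

Finally, let $\Omega$ be a connected component of the open set of points that avoid the walls of $\theta$. Remove from $\Omega$ the singular zeros of the irreducible factors of $F_\theta$ and the common zeros of nonproportional factors. The removed set is closed and has dimension at most $d-2$, so what remains is connected.

Near any remaining zero of $F_\theta$, the zero set is a smooth hypersurface defined by one factor, and $h_\theta$ is constant on each side. The two constants agree, since otherwise that factor, normalized, would be a wall. Hence $h_\theta$ is constant on $\Omega\setminus Z(F_\theta)$. Every connected set that avoids the walls lies in one such $\Omega$. □

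## B PROOF OF LEMMA 5.2

We use the following case of the theorem of Guth [2015]. Given finitely many algebraic hypersurfaces of degree at most $b$ in $\mathbb R^j$ and an integer $n\ge1$, there is a nonzero polynomial $G$ of degree at most $n$ such that each component of $\{G\ne0\}$ meets at most a $C_0/n$ fraction of them. Here $C_0$ depends only on $b$ and $j$. By the Milnor–Thom bound, we may also assume that there are at most $C_0n^j$ components.

We prove the lemma for any semialgebraic family of nonzero polynomials of bounded degree and of dimension $j\le k$, with $1/2$ in the sum replaced by any $\tau>0$. The constant $C$ may depend on $\tau$ and on the description complexity of the family. We use induction on $j$.

By cell decomposition, dividing $\tau$ among the cells, we may assume that the family is $\{f_u:u\in(0,1)^j\}$ with a parametrization of bounded complexity. If $j=0$, take the null set $Z(f_u)$ with a small constant weight.

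Let $j\ge1$ and put $V_x=\{u:f_u(x)=0\}$. Each $Z(f_u)$ is null, so by Fubini's theorem $V_x$ is null for almost every $x$. For such $x$ it lies in an algebraic hypersurface of bounded degree. Define the *zone* of a set $\Omega\subseteq\mathbb R^j$ as $\{x\in\mathbb B:V_x\cap\Omega\ne\emptyset\}$. It contains $Z(f_u)$ for every parameter $u\in\Omega$.

Fix $n$. The zones of the components of $\{G\ne0\}$, over all $G$ of degree at most $n$, have bounded description complexity. They therefore form a VC class, and some finite sample from $\nu$ approximates all their measures within $1/n$.

Apply Guth's theorem to the hypersurfaces of the sample points, made distinct by adding a different hyperplane to each. We obtain $G$ and at most $C_0n^j$ zones, each of measure at most $w=(C_0+1)/n$. Since $j\le k$, a large constant $n$ gives $w\le1/2$ and $C_0n^jw^{k+\delta}\le\tau/2$.

The remaining family $\{f_u:G(u)=0\}$ has dimension below $j$ and bounded complexity. Apply the induction hypothesis to it with $\tau/2$. □

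## C PROOF OF LEMMA 6.2

Let $\Psi$ be a function whose Fourier transform is smooth, even, nonnegative, not identically zero, and supported in $1/8\le|\xi|\le1/4$. Put $\psi=\Psi'$, scaled so that $|\psi|\le1$. Then $\psi$ is a real Schwartz function and $\int_{-\infty}^0\psi=\Psi(0)>0$.

Let $\chi:\mathbb B\to[0,1]$ be a smooth bump with $\chi(x_0)=1$, supported in a small ball inside $U$. For a small constant $\kappa>0$ and integer vectors $(j,b)\in\mathbb Z^{r-1}\times\mathbb Z$ with entries in $[-\kappa q,\kappa q]$, define
$$\varphi_{j,b}(x)=\chi(x)\,\psi\big(q\,g(x,j/q)-b\big).$$
Let $\theta_{j,b}$ be the parameter that the patch assigns to $(j/q,b/q)$.

Since $\nabla_xg\ne0$ on the support of $\chi$, the image of $\chi(x)\,dx$ under $g(\cdot,v)$ has a density $m_v(y)$. It is bounded and uniformly continuous in $(v,y)$ for small $v$, and $m_0(0)>0$. Thus $\|\varphi_{j,b}\|_1=O(1/q)$. Moreover, for small $\kappa$ and large $q$,
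$$\langle\mathbb 1\{h_{\theta_{j,b}}=a\},\varphi_{j,b}\rangle=\frac1q\int_{-\infty}^0\psi(y)\,m_{j/q}\Big(\frac{b+y}q\Big)dy=\frac{\Psi(0)\,m_{j/q}(b/q)+o(1)}q=\Omega\Big(\frac1q\Big).$$

For (6) we follow the almost-orthogonality argument of Hörmander [1973]. With $C_j(\xi)=\sum_bc_{j,b}e^{-2\pi i\xi b}$, Fourier inversion gives
$$\sum_{j,b}c_{j,b}\varphi_{j,b}(x)=\chi(x)\sum_j\int\hat\psi(\xi)C_j(\xi)\,e^{2\pi iq\xi g(x,j/q)}\,d\xi.$$

Consider the phase $\phi(x)=\xi g(x,v)-\xi'g(x,v')$, with $\xi,\xi'$ in the support of $\hat\psi$. Put $\Delta=|\xi-\xi'|+|v-v'|$. The gradient of $\phi$ is the image of the vector $(\xi-\xi',\xi'(v-v'))$ under a matrix close to $(\nabla_xg,\nabla_x\partial_vg)(x_0,0)$, which has rank $r$. Hence $|\nabla\phi|=\Omega(\Delta)$ on the support of $\chi$, provided this support and $\kappa$ are small.

Every derivative of $\phi$ of fixed order is $O(\Delta)$. Integrating by parts $r+1$ times gives, for $v=j/q$ and $v'=j'/q$,
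$$\Big|\int\chi^2e^{2\pi iq\phi}\,dx\Big|=O\big((1+q|\xi-\xi'|+|j-j'|)^{-r-1}\big).$$
Summed over $j'$ and integrated over $\xi'$, this bound is $O(1/q)$. Schur's test and Parseval's identity now yield
$$\Big\|\sum_{j,b}c_{j,b}\varphi_{j,b}\Big\|_2^2\le O(1/q)\sum_j\int_{-1/2}^{1/2}|C_j(\xi)|^2d\xi=O(1/q)\sum_{j,b}c_{j,b}^2.\qquad\square$$

## D PROOF OF LEMMA 6.3

By averaging, we may fix the learner's coins. Let $V_t$ be its state after round $t$. Under $\mathbb P_0$, let the $Y_t$ be fair signs independent of the points. One round of $\mathbb P_i$ has density $1+\gamma Y_t\varphi_i(X_t)$ with respect to $\mathbb P_0$. Under each of these laws, $(V_t)$ is a Markov chain. A *block* is a dyadic interval of rounds contained in $(0,T]$.

**Step 1: truncation.** For each block $I=(s,s']$ and states $v,w$, we define a set $B_I(v,w)\subseteq\{1,\dots,n\}$ by induction on $|I|$. Say that $i$ is *exposed on $I$* if $i\in B_I(V_s,V_{s'})$. With $0/0=0$, put
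$$G_I(v,w,i)=\frac{\mathbb P_i(V_{s'}=w,\ i\text{ is exposed on no proper sub-block of }I\mid V_s=v)}{\mathbb P_0(V_{s'}=w\mid V_s=v)},$$
and let $B_I(v,w)=\{i:G_I(v,w,i)>1+1/L\}$.

By construction, the $\mathbb P_i$-probability of going from $v$ to $w$ with no exposure on $I$ or its sub-blocks is at most $1+1/L$ times the $\mathbb P_0$-probability of going from $v$ to $w$. An initial segment $(s,t]$ of a block, or of $(0,T]$, is a union of at most $L$ maximal blocks. The Markov property therefore gives
$$\mathbb P_i(V_t=w,\text{ no exposure within }(s,t]\mid V_s=v)=\rho_t(w,i)\,\mathbb P_0(V_t=w\mid V_s=v), \tag{7}$$
where $0\le\rho_t\le e$ and we suppress the dependence on $s$ and $v$. Likewise $G_I\le e$, by splitting $I$ into halves, or directly if $|I|=1$.

If $i$ is ever exposed, consider the shortest among the earliest-ending blocks on which this happens. Applying (7) before that block and $G_I\le e$ on it gives
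$$\frac1n\sum_i\mathbb P_i(i\text{ is ever exposed})\le\frac{e^2}n\sum_I\mathbb E_0|B_I(V_s,V_{s'})|. \tag{8}$$

**Step 2: linearization.** In Steps 2–4 we fix $I=(s,s']$ and condition on $V_s=v$. For a state $w$ of positive probability at time $s'$, put $\kappa_t(y)=\mathbb P_0(V_{s'}=w\mid V_t=y)$. Define
$$m_t=\mathbb E_i\big[\kappa_t(V_t)\,\mathbb 1\{\text{no exposure on a proper sub-block of $I$ within }(s,t]\}\big].$$
Then $m_s=\mathbb P_0(V_{s'}=w)$ and $m_{s'}=G_I(v,w,i)\,m_s$. Ignoring exposures on blocks that end at $t$ and using (7), we get
$$\begin{aligned}m_t&\le\mathbb E_0\big[\rho_{t-1}(V_{t-1},i)(1+\gamma Y_t\varphi_i(X_t))\kappa_t(V_t)\big]\\&=m_{t-1}+\gamma\,\mathbb E_0\big[\rho_{t-1}(V_{t-1},i)Y_t\varphi_i(X_t)\mathbb 1\{V_{s'}=w\}\big].\end{aligned}$$

For a nonempty set or tuple $B$ of indices, let
$$a_t(B)=\frac1{e|B|}\sum_{i\in B}\rho_{t-1}(V_{t-1},i)\varphi_i(X_t)\in[-1,1].$$
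Sum the preceding inequality over $t$ and average over $i\in B=B_I(v,w)$. If $B$ is nonempty, we obtain
$$\frac1L\le e\gamma\,\mathbb E_0\Big[\sum_{t\in I}Y_ta_t(B)\,\Big|\,V_{s'}=w\Big]. \tag{9}$$

**Step 3: a variance bound for all sets at once.** We use Maurey's sampling method, as in Rudelson and Vershynin [2008]. Write $\mathbb P_{<t}$ and $\mathbb E_{<t}$ for $\mathbb P_0$ conditioned on the rounds before $t$. By (6), every nonempty set $B$ satisfies $\mathbb E_{<t}[a_t(B)^2]\le\lambda/|B|$.

For $z\in\{1,1/2,\dots,2^{-L}\}$, let $\ell_z=\lceil32z^{-2}\log(2T)\rceil$. For adapted events $\mathcal E_t$, the process $\exp\sum_t(\mathbb 1_{\mathcal E_t}-2\mathbb P_{<t}(\mathcal E_t))$ is a supermartingale. A union bound shows that, except with probability $(L+1)T^{-5}$, every $z$ and every $\ell_z$-tuple $B'$ satisfy
$$\sum_{t\in I}\mathbb 1\{|a_t(B')|\ge z/2\}\le2\sum_{t\in I}\mathbb P_{<t}(|a_t(B')|\ge z/2)+\ell_z\log n+5\log T. \tag{10}$$

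Given any nonempty set $B$, average (10) over tuples $B'$ whose entries are drawn independently and uniformly from $B$. For each value of $(V_{t-1},X_t)$, Hoeffding's inequality gives $|a_t(B')-a_t(B)|\le z/4$ except with probability $1/T$. Together with Chebyshev's inequality and $n\le T$, this yields
$$\#\{t\in I:|a_t(B)|\ge z\}=O\big(z^{-2}(\lambda|I|/|B|+L^2)\big).$$
Summing over $z$, we find that on the event (10), all nonempty sets $B$ satisfy
$$\sum_{t\in I}a_t(B)^2\le\Sigma(B):=CL\Big(\frac{\lambda|I|}{|B|}+L^2\Big),$$
where $C$ is an absolute constant.

**Step 4: few indices are exposed.** Under $\mathbb P_0$, the sign $Y_t$ is independent of $X_t$ and the past. So $\exp\sum_t(yY_ta_t(B)-y^2a_t(B)^2/2)$ is a supermartingale for every real $y$. We apply this to the at most $2^S$ nonempty sets $B=B_I(v,w)$ and combine it with Step 3. Outside an event $\mathcal N$ of probability at most $T^{-4}$, all these sets satisfy
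$$\sum_{t\in I}Y_ta_t(B)\le\sqrt{2\Sigma(B)\log(2^ST^5)}.$$

Call $w$ *typical* if $\mathbb P_0(\mathcal N\mid V_{s'}=w)\le T^{-2}$. The other states have total probability at most $T^{-2}$. For typical $w$ with $B=B_I(v,w)$ nonempty, (9) and the choice of $\gamma$ give
$$\frac1L\le O\big(L^{-3}\sqrt{\Sigma(B)}\big)+\frac eT.$$
Thus $\Sigma(B)=\Omega(L^4)$, which forces $|B|\le\lambda|I|/L^2$ for large $T$. Hence
$$\frac1n\mathbb E_0|B_I(V_s,V_{s'})|\le\frac{\lambda|I|}{nL^2}+\frac1{T^2}.$$
There are at most $2T$ blocks, of total length at most $(L+1)T$. So the right side of (8) is $O(\lambda T/(nL)+1/T)$.

**Step 5: the learner's gain.** View the output in round $t$ as the function $u_t(V_{t-1},\cdot):\mathbb B\to[0,1]$. By (7),
$$\mathbb E_i[Y_tu_t]=\gamma\,\mathbb E_i\langle u_t,\varphi_i\rangle\le\gamma\Big(e\,\mathbb E_0|\langle u_t,\varphi_i\rangle|+\mathbb P_i(i\text{ is ever exposed})\|\varphi_i\|_1\Big).$$
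The dual form of (6) is $\sum_i\langle u,\varphi_i\rangle^2\le\lambda\|u\|_2^2$. So the average of $|\langle u_t,\varphi_i\rangle|$ over $i$ is at most $\sqrt{\lambda/n}$. Averaging over $i$ and summing over $t$ completes the proof. □
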